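# Recall Systems with Fixed Tolerance: Matching an Index That Is NP-Hard to Find

Claude

*Autonomous unpublished manuscript*

## Abstract

An index retrieves, for an instance, every category to which one of its features points. We ask what can be learned efficiently if some index has at most $\tau$ false positives on every instance. Finding such an index without false negatives is NP-hard already for $\tau=1$. We show that its guarantee can nevertheless be matched exactly.

Fix per-instance bounds on false negatives and false positives, and suppose an index with $k$ edges meets them. We give a polynomial-time online learner, whose hypothesis is not an index, that exceeds the bounds on only $\mathrm{poly}(\ell)\,k^{\lceil(\tau+1)/2\rceil}\log N$ instances. Here $\ell$ bounds the number of active features, and $N$ is the number of feature–category pairs. When $\tau$ bounds the total number of wrong categories, the exponent of $k$ is optimal for odd $\tau$, and within $1/2$ of optimal for even $\tau$, under a hypothesis on refuting random SAT. For single-label data without false negatives, we also give a learner whose mistake bound and time per instance do not depend on the number of categories.

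## 1 Introduction

When there are very many categories, a classifier needs a cheap way to discard most of them. Madani, Greiner, Kempe and Salavatipour [MGKS07] proposed *recall systems* for this purpose. A learned index from features to categories produces a short candidate list, and ordinary classifiers examine only that list. Their Indexer algorithm has a *tolerance* $\tau$: it leaves false positives alone unless a single instance has more than $\tau$ of them.

Their experiments use a positive tolerance, but their convergence argument assumes a perfect index and tolerance zero. This leaves a natural question. *If some index stays within the tolerance on every instance, can an efficient learner come to do the same?*

Learning a disjunction with a small *average* error is notoriously difficult, and published polynomial-time algorithms lose polynomial factors in that error [ABS10, CMV23]. We show that a fixed *per-instance* tolerance can be met with no loss, provided the learner may use something other than an index. Bounded numbers of false negatives can be accommodated too. For fixed tolerances, our three learners have the following guarantees.

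| Learner | Setting | Mistakes | Time per instance |
|---|---|---|---|
| Eliminator | general | $(N+1)^{\tau+1}$ | $\mathrm{poly}(N)$ |
| Spectral | general | $\mathrm{poly}(\ell)\,k^{\lceil(\tau+1)/2\rceil}\log N$ | $\mathrm{poly}(N)$ |
| Tree | one label, no false negatives, $k$ known | $O((k\ell)^{\tau+1})$ | $O(\ell)$ dictionary operations |

In Sec. 2 we define the problem, prove that the index itself is hard to find, and present and analyze the learners. Sec. 3 gives lower bounds. It shows that Indexer can need exponentially many updates when an index of tolerance one exists, and it proves the conditional lower bound on the exponent. Sec. 4 reviews earlier work, and Sec. 5 concludes.

## 2 Matching a Tolerant Index

Let $F$ be the set of features, $\mathcal C$ the set of categories, and $N=|F||\mathcal C|$. An instance $x=\langle F_x,Y_x\rangle$ has at most $\ell$ active features $F_x$ and a nonempty set $Y_x$ of true categories. An *index* is a set of edges $E\subseteq F\times\mathcal C$. It retrieves
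$$E(x)=\{c:(f,c)\in E\text{ for some }f\in F_x\}.$$

### 2.1 Problem Formulation and Complexity

A *tolerance rule* is a nonempty, downward closed set $\mathcal T\subseteq\{0,\dots,\sigma\}\times\{0,\dots,\tau\}$. A set $P$ of categories is *acceptable* on $x$ if
$$(|Y_x\setminus P|,\ |P\setminus Y_x|)\in\mathcal T.$$
We have two examples in mind.

- The *recall rule* allows no false negatives and at most $\tau$ false positives. This is the condition under which Indexer leaves its index unchanged.
- The *Hamming rule* allows at most $\tau$ wrong categories in total, so $\sigma=\tau$.

A sequence of instances is *tolerable* if some index $E^*$, the *target*, retrieves an acceptable set on all of them. We write $k=|E^*|$. An online learner sees $F_x$, outputs a set, and then sees $Y_x$. It makes a *mistake* if its output is unacceptable. It is *efficient* if, for fixed $\sigma$ and $\tau$, its time per instance is polynomial in $N$.

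We first show that it is hard to find even a very weak index, or any fixed number of indices to be applied as successive filters.

**Theorem 2.1** *Fix $q\ge2$ and $t\ge1$. Given a training set with $q+1$ categories and one label per instance, it is NP-hard to distinguish the following cases.*

1. *Some index has no false negatives and at most one false positive on each instance.*
2. *For any $t$ indices without false negatives, there is an instance on which each of them retrieves all $q+1$ categories.*

**Proof.** A LABEL COVER instance is a biregular bipartite graph on $U\cup V$, with a map $\pi_{uv}:\Sigma_U\to\Sigma_V$ for each adjacent pair. A labeling $\lambda$ satisfies the pair if $\pi_{uv}(\lambda(u))=\lambda(v)$. For every $\epsilon>0$ there are fixed alphabets for which it is NP-hard to tell whether all pairs can be satisfied or at most an $\epsilon$ fraction can [Raz98, Fei98]. Take $\epsilon<(tq)^{-2}$.

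The categories are $0,\dots,q$. The features are a symbol $\star$ and the triples $(c,u,a)\in[q]\times U\times\Sigma_U$. There are two kinds of instances.

- For $c\in[q]$ and $u\in U$, instance $x_{c,u}$ has label $c$ and features $(c,u,a)$ for all $a$.
- For $v\in V$ and $h:\Sigma_V\to[q]$, instance $x_{v,h}$ has label $0$. Its features are $\star$ and all $(c,u,a)$ with $u$ adjacent to $v$ and $h(\pi_{uv}(a))=c$.

Suppose $\lambda$ satisfies all pairs. Connect $\star$ to $0$, and each $(c,u,\lambda(u))$ to $c$. This index retrieves $\{c\}$ on $x_{c,u}$ and $\{0,h(\lambda(v))\}$ on $x_{v,h}$, which gives case 1.

Now suppose at most an $\epsilon$ fraction can be satisfied, and let $E_1,\dots,E_t$ have no false negatives. Because of $x_{c,u}$, index $E_i$ connects some feature $(c,u,\lambda_{i,c}(u))$ to $c$. Let
$$T_{i,c}(v)=\{\pi_{uv}(\lambda_{i,c}(u)):u\text{ adjacent to }v\}.$$
If $|T_{i,c}(v)|<tq$, giving $v$ the most frequent of these values satisfies at least a $1/(tq)$ fraction of its pairs. For fixed $(i,c)$, this therefore happens for at most a $tq\epsilon<1/(tq)$ fraction of $V$.

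Hence at some $v$ all $tq$ sets $T_{i,c}(v)$ have at least $tq$ elements. Choose distinct representatives $b_{i,c}\in T_{i,c}(v)$ and a map $h$ with $h(b_{i,c})=c$. On $x_{v,h}$, every $E_i$ retrieves every $c\in[q]$, as well as the label $0$. $\square$

### 2.2 Algorithms

Throughout, $x$ is the current instance and $Y=Y_x$. Put $\rho=\sigma+\tau$.

Our first two learners keep a *score* $X_A$ for every set $A$ of at most $\tau+1$ edges, with $X_\emptyset=1$. The score estimates the bit $z_A$, which is $1$ if $A\subseteq E^*$ and $0$ otherwise.

A *witness* for a set $B$ of categories is an edge set $\{(f_c,c):c\in B\}$ with every $f_c\in F_x$. Thus $B$ has at most $\ell^{|B|}$ witnesses, and an index retrieves all of $B$ exactly when it contains one of them.

For $0<\theta\le1$, a set $B$ of at most $\tau+1$ categories is *$\theta$-supported* if it has a witness of score at least $\theta$. A *$\theta$-clique* is a set of categories whose subsets of size at most $\tau+1$ are all $\theta$-supported. The empty set is a clique, and so is every subset of a clique.

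Both learners output a clique found by the local search Grow in Fig. 1. A $\theta$-clique at which Grow stops is called *$\theta$-stable*.

```
Subroutine Grow(P, θ)
 While some θ-clique P' has |P'| = |P|+1 and |P \ P'| ≤ ρ:
    P ← P'
 Return P

Algorithm Eliminator
 1. X_A ← 1 for every A
 2. For each instance x:
  2.1 Output P = Grow(∅, 1)
  2.2 On a mistake, let B = P \ Y, cut down to τ+1 elements
      if it is larger. Set X_A ← 0 for every witness A of B.

Algorithm Spectral
 1. L ← 0
 2. For each instance x:
  2.1 P_{-1} ← ∅;  P_j ← Grow(P_{j-1}, θ_j) for j = 0,...,ρ+1
  2.2 Output the first P_j, 0 ≤ j ≤ ρ, with P_j = P_{j+1}.
      If there is none, output P_{ρ+1}.
  2.3 On a mistake, L ← L + (γ/8)G, with G given by (2)
  2.4 While some computed diagonal entry W_II exceeds 3:
         L_II ← L_II − 1/4

Algorithm Tree (one label y per instance)
 1. Begin with a root. Every other node will carry an edge (f,c).
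 2. For each instance x:
  2.1 From the root, move to a child whose feature is active,
      for as long as one exists. Let v be the last node.
  2.2 Output the categories on this path.
  2.3 If y is missed:
        if v has depth τ+1 or has been expanded k times,
          detach v and its subtree;
        else expand v: add a child (f,y) for every f in F_x.
```

*Figure 1: The three learners.*

Spectral uses the parameters
$$r=\lceil(\tau+1)/2\rceil,\quad Q=(\tau+2)^\sigma\ell^{\tau+1},\quad \theta_j=(2Q)^{-(j+1)},\quad \gamma=\theta_{\rho+1}/(4Q).$$
It keeps a symmetric matrix $L$ whose rows and columns are the edge sets of size at most $r$. Let $p\le(N+1)^r$ be their number, and let $W=e^L/p$. The entries of $W$ are computed to additive error $\gamma$.

For every nonempty $A$ with $|A|\le\tau+1$, fix a decomposition $A=I\cup J$ with $|I|,|J|\le r$. The score $X_A$ is the computed value of $W_{IJ}$. We put $H_A=(e_Ie_J^\top+e_Je_I^\top)/2$, where $e_I$ is a standard basis vector, and $H_\emptyset=0$.

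### 2.3 Running Time and Convergence

Grow makes at most $|\mathcal C|$ moves. Each move examines at most $(|\mathcal C|+1)^{2\rho+1}$ candidates, and each candidate is tested in time $N^{O(\tau+1)}$. Grow therefore runs in polynomial time.

Assume from now on that the sequence is tolerable. Write $R^*=E^*(x)$ and $D^*=Y\setminus R^*$, so that $|D^*|\le\sigma$. For a set $P$ of categories, define
$$d(P)=\min\{\sigma,\ |Y\setminus P|-1\}.$$

The analysis rests on an exchange argument. If the target shared all the false positives of an unacceptable output, it would have to retrieve more true categories, and local search would then have found a larger clique.

**Lemma 2.2**

*(a) If $P$ is $\theta$-stable, then no set $R$ with $|R|>|P|$ and $|P\setminus R|\le\rho$ is a $\theta$-clique.*

*(b) If $P$ is $\theta$-stable, $D\subseteq Y$ and $|D|\le d(P)$, then $(P\cup Y)\setminus D$ is not a $\theta$-clique.*

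*(c) If $P$ is unacceptable and $P\setminus Y\subseteq R^*$, then $|D^*|\le d(P)$ and $(P\cup Y)\setminus D^*\subseteq R^*$.*

**Proof.** (a) Such an $R$ has a subset of size $|P|+1$ that contains $P\cap R$. If $R$ were a clique, Grow could move to that subset.

(b) The set has size $|P|+|Y\setminus P|-|D|>|P|$ and omits at most $\sigma$ elements of $P$. Apply (a).

(c) The set $P$ has no more false positives than $R^*$. Since $R^*$ is acceptable and $\mathcal T$ is downward closed, $P$ must have strictly more false negatives. Thus $|D^*|<|Y\setminus P|$. The inclusion holds because $R^*$ contains both $P\setminus Y$ and $Y\setminus D^*$. $\square$

**Theorem 2.3** *For every fixed tolerance rule, Eliminator is efficient and makes at most $(N+1)^{\tau+1}$ mistakes on any tolerable sequence.*

**Proof.** We show by induction that every scored subset of $E^*$ keeps score $1$. While this holds, every subset of $R^*$ is a $1$-clique.

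Consider a mistake, and suppose the set $B$ of step 2.2 lies in $R^*$. Then $|B|\le\tau$, so $B=P\setminus Y$. By Lemma 2.2(c), $|D^*|\le d(P)$ and $(P\cup Y)\setminus D^*$ is a $1$-clique. This contradicts Lemma 2.2(b).

Hence $B\not\subseteq R^*$. No witness of $B$ lies in $E^*$, so the invariant is preserved. Since $P$ was a clique, some witness of $B$ had score $1$. Every mistake thus changes at least one of at most $(N+1)^{\tau+1}$ scores from $1$ to $0$. $\square$

This already answers the question of Sec. 1. Cycling through a tolerable training set produces, in polynomial time, a retrieval rule that is acceptable on all of it, although Theorem 2.1 makes it NP-hard to produce such an index.

Spectral roughly halves the exponent by sharing information between scores. Its scores can err in either direction, so a mistake no longer identifies a wrong score. We extract instead a short linear inequality that the target satisfies and the scores violate by a margin. The next lemma keeps this inequality short, however many true categories there are.

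**Lemma 2.4** *Let $Y\subseteq Z\subseteq\mathcal C$ and $-1\le d\le\sigma$. Suppose that no set $Z\setminus D$ with $D\subseteq Y$ and $|D|\le d$ is a $\theta$-clique. In polynomial time one can find a family $\mathcal A$ of at most $Q$ edge sets, all of score below $\theta$, with the following property: if $|D^*|\le d$ and $Z\setminus D^*\subseteq R^*$, then some member of $\mathcal A$ lies in $E^*$.*

**Proof.** For $d=-1$, take $\mathcal A=\emptyset$. Otherwise build a search tree with root $D=\emptyset$. At node $D$, choose a set $B_D\subseteq Z\setminus D$ of size at most $\tau+1$ that is not $\theta$-supported. If $|D|<d$, create a child $D\cup\{c\}$ for each $c\in B_D\cap Y$. The tree has at most $\sum_{i\le\sigma}(\tau+1)^i\le(\tau+2)^\sigma$ nodes. Let $\mathcal A$ consist of all witnesses of all the sets $B_D$.

Suppose $|D^*|\le d$ and $Z\setminus D^*\subseteq R^*$. Start at the root. While $B_D$ meets $D^*$, move to a child $D\cup\{c\}$ with $c\in B_D\cap D^*$. This child exists because $D\subsetneq D^*$. The walk ends with $B_D\subseteq Z\setminus D^*\subseteq R^*$, so $B_D$ has a witness in $E^*$. $\square$

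**Lemma 2.5** *After a mistake of Spectral, one can find in polynomial time a scored set $A$ and a family $\mathcal A$ of at most $Q$ scored sets such that*
$$z_A\le\sum_{A'\in\mathcal A}z_{A'}\qquad\text{and}\qquad X_A\ge\sum_{A'\in\mathcal A}X_{A'}+\theta_{\rho+1}.\tag{1}$$

**Proof.** The thresholds decrease, so $P_{j-1}$ is a valid starting clique at threshold $\theta_j$, and $P_j$ is $\theta_j$-stable. Use the first of the following cases that applies.

*Case 1: some $P_j$ contains $\tau+1$ categories outside $Y$.* These have a witness $A$ with $X_A\ge\theta_j$. The target cannot retrieve them all, so $z_A=0$. Take $\mathcal A=\emptyset$.

*Case 2: $|P_0|<|Y|-\sigma$.* Let $D\subseteq Y$ with $|D|\le\sigma$. The set $Y\setminus D$ is larger than $P_0$ and, since Case 1 fails, omits at most $\tau+\sigma$ of its elements. By Lemma 2.2(a), it is not a $\theta_0$-clique. Apply Lemma 2.4 with $Z=Y$, $d=\sigma$ and $\theta=\theta_0$. Some member of $\mathcal A$ lies in $E^*$, and the scores in $\mathcal A$ sum to at most $Q\theta_0=1/2$. Take $A=\emptyset$.

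*Case 3: otherwise.* Now
$$|Y|-\sigma\le|P_0|\le\dots\le|P_{\rho+1}|\le|Y|+\tau.$$
These $\rho+2$ sizes take at most $\rho+1$ values. Every move of Grow increases the size, so two consecutive sets are equal. The output is therefore a set $P=P_j=P_{j+1}$ with $j\le\rho$. It is a $\theta_j$-clique, and it is stable at the lower threshold $\theta_{j+1}$.

Since $|P\setminus Y|\le\tau$, the set $P\setminus Y$ has a witness $A$ with $X_A\ge\theta_j$. By Lemma 2.2(b), we may apply Lemma 2.4 with $Z=P\cup Y$, $d=d(P)$ and $\theta=\theta_{j+1}$ to obtain $\mathcal A$. If $z_A=1$, then $P\setminus Y\subseteq R^*$, and Lemma 2.2(c) shows that some member of $\mathcal A$ lies in $E^*$. This is the first inequality. For the second,
$$X_A-\sum_{A'\in\mathcal A}X_{A'}\ \ge\ \theta_j-Q\theta_{j+1}=\theta_j/2\ \ge\ \theta_{\rho+1}.\qquad\square$$

Step 2.3 of Spectral uses the matrix
$$G=\frac1{2Q}\Big(\sum_{A'\in\mathcal A}H_{A'}-H_A\Big).\tag{2}$$

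**Theorem 2.6** *For every fixed tolerance rule, Spectral is efficient on tolerable sequences, and makes at most*
$$128\,(2Q)^{2\rho+6}\,(k+1)^r\,r\ln(N+1)$$
*mistakes on any such sequence. It does not need to know $k$.*

In particular, for $\tau=1$ the bound is $\mathrm{poly}(\ell)\,k\log N$, which is linear in the size of the target.

**Proof.** Let $u$ be the vector with entries $u_I=z_I$, and let $m=\|u\|^2$. Then $1\le m\le\min\{p,(k+1)^r\}$, and $u^\top H_Au=z_A$ for nonempty $A$. Consider the potential
$$\Phi=\operatorname{Tr}W-u^\top Lu.$$
Initially $\Phi=1$. If $\lambda$ is the largest eigenvalue of $L$, then
$$\Phi\ \ge\ e^\lambda/p-m\lambda\ \ge\ m-m\ln(pm)\ \ge\ 1-2m\ln p.$$
So $\Phi$ can fall by at most $2m\ln p$ in total.

Write $\|\cdot\|_1$ for the sum of the absolute values of a matrix's entries. Every update has the form $L\leftarrow L+\eta G$ with $G$ symmetric, $\|G\|_1\le1$ and $0<\eta\le1$. Hence $e^{\eta G}\preceq \mathrm{Id}+\eta G+\eta^2G^2$. The Golden–Thompson inequality, $\operatorname{Tr}e^{L+\eta G}\le\operatorname{Tr}(e^Le^{\eta G})$, then gives
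$$\Delta\Phi\le-\eta\big(u^\top Gu-\operatorname{Tr}(WG)\big)+\eta^2\operatorname{Tr}(WG^2).\tag{3}$$

In step 2.4 we have $G=-e_Ie_I^\top$, $\eta=1/4$ and $W_{II}>2$. By (3),
$$\Delta\Phi\le-(W_{II}-1)/4+W_{II}/16\le-1/8.$$

In step 2.3, all diagonal entries of $W$ are at most $4$. As $W$ is positive semidefinite, all its entries are at most $4$ in absolute value. Thus $\operatorname{Tr}(WG^2)\le4\|G\|_1^2\le4$. By (1), the accuracy of the scores, and $X_\emptyset=z_\emptyset$,
$$u^\top Gu-\operatorname{Tr}(WG)\ \ge\ \frac{\theta_{\rho+1}-(Q+1)\gamma}{2Q}\ \ge\ \gamma.$$
With $\eta=\gamma/8$, inequality (3) gives $\Delta\Phi\le-\gamma^2/16$.

There are therefore at most $32m\ln p/\gamma^2$ mistakes. Substituting $\gamma=\frac12(2Q)^{-(\rho+3)}$ gives the stated bound. The total number of updates of either kind is polynomial in $N$, and hence so is the norm of $L$. A truncated Taylor series then computes $W$ to error $\gamma$ in polynomial time. $\square$

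The two clique learners inspect every category, which a recall system is meant to avoid. For single-label data this is unnecessary.

**Theorem 2.7** *Consider the recall rule with one label per instance, and suppose $k$, or an upper bound used in its place, is known. On any tolerable sequence, Tree makes at most $2(\tau+1)(k\ell)^{\tau+1}$ mistakes. It uses $O((\tau+1)\ell)$ dictionary operations per instance.*

**Proof.** A node is expanded only when none of its children has an active feature. Its children therefore have distinct features, and each step of the walk takes at most $\ell$ lookups. A new child carries a category missing from its path, so the categories on any path are distinct. The output has at most $\tau+1$ categories, so every mistake is a miss of $y$.

Call a node *good* if all edges on its path lie in $E^*$. The root is good. We claim that no good node is ever removed. Otherwise, at the first such removal, the detached node $v$ is itself good.

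- If $v$ has depth $\tau+1$, its path shows that the target retrieves $\tau+1$ categories other than $y$. This is impossible.
- If $v$ has been expanded $k$ times, each expansion created a good child, because the target retrieved the missed label. These children still exist and carry distinct edges, so they carry all of $E^*$. One of them is active on $x$, and the walk could not have stopped at $v$.

In particular, the root survives. Every node receives at most $k\ell$ children, so at most $(\tau+1)(k\ell)^{\tau+1}$ nodes besides the root are ever created. Each mistake creates or removes at least one of them. $\square$

## 3 Lower Bounds

### 3.1 Learners That Keep a Single Index

The next bound needs no complexity assumption. It applies to the retrieval stage of Indexer with any parameter setting.

**Theorem 3.1** *Let $q\ge2$ and $\ell\ge q+1$. Consider a deterministic learner that retrieves in each round with an index chosen before the instance arrives. There is a sequence of $\lceil e^{\ell/q}\rceil-1$ single-label instances over $q+1$ categories, on each of which the learner misses the label or retrieves every category. The sequence is tolerable under the recall rule with $\tau=1$ and $k\le q\ell$.*

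**Proof.** Let $n=q(\ell-1)+1$. The categories are $0,\dots,q$, and the features are $\star$ and the pairs $(c,i)\in[q]\times[n]$.

Suppose that for some $c$, the current index leaves $\ell$ features $(c,i)$ unconnected to $c$. Present these features with label $c$, which the learner misses. Otherwise, by counting, there is an $i$ for which $(c,i)$ is connected to $c$ for every $c\in[q]$. Present these $q$ features and $\star$, with label $0$. The learner retrieves all $q$ wrong categories.

To exhibit a target, choose $\chi:[n]\to[q]$ uniformly at random. Connect $\star$ to $0$, and each $(\chi(i),i)$ to $\chi(i)$. This index has $n+1\le q\ell$ edges. On an instance of the second kind, it retrieves the label and one other category. On an instance of the first kind, it has no false positives and misses the label with probability $(1-1/q)^\ell\le e^{-\ell/q}$. By the union bound, some $\chi$ misses no label. $\square$

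On the same sequences, Tree makes $O(q^2\ell^4)$ mistakes.

### 3.2 The Exponent for Efficient Learners

In a random $K$-SAT formula, each clause independently has $K$ distinct random variables and uniformly random signs. We use the following hypothesis.

**Hypothesis $\mathrm R_K$.** *For no $\epsilon>0$ is there a randomized polynomial-time algorithm that accepts every satisfiable formula with probability at least $3/4$ and, for all large $n$, rejects a random formula with $n$ variables and $\lceil n^{K/2-\epsilon}\rceil$ clauses with probability at least $3/4$.*

Efficient refutation is known at $n^{K/2}\,\mathrm{polylog}\,n$ clauses [AOW15]. Constant-degree sum-of-squares proofs fail below this threshold, up to logarithmic factors [KMOW17].

**Theorem 3.2** *Fix $\tau\ge2$ and $\epsilon>0$, and assume $\mathrm R_{\tau+1}$. No efficient learner for the Hamming rule, even a randomized one, makes $O(N^{(\tau+1)/2-\epsilon})$ expected mistakes on all tolerable sequences with $\ell=\tau+2$.*

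**Proof.** Let $K=\tau+1$, and assume without loss of generality that $\epsilon<1$. Use categories $0,\dots,K$, and features $\star$ and $(c,i)\in[K]\times[n]$. Then $N=O(n)$. A clause on variables $i_1,\dots,i_K$ becomes the instance
$$F_x=\{\star,(1,i_1),\dots,(K,i_K)\},\qquad Y_x=\{0\}\cup\{c:\text{literal }c\text{ is positive}\}.$$

Given an assignment, connect $\star$ to $0$, and connect $(c,i)$ to $c$ whenever variable $i$ is true. This index is wrong about category $c\in[K]$ exactly when literal $c$ is false. It is thus acceptable exactly when the clause is satisfied, and a satisfiable formula gives a tolerable sequence.

Suppose a learner has expected mistake bound $M=O(n^{K/2-\epsilon})$. Run it on the clauses, and reject if it makes more than $4M$ mistakes or exceeds its time bound. By Markov's inequality, a satisfiable formula is accepted with probability at least $3/4$.

Now take a random formula with $s=\lceil n^{K/2-\epsilon/2}\rceil$ clauses. In each round, $Y_x\cap[K]$ is uniform and independent of the history and of the output $P$. With probability $2^{-K}$ it equals $[K]\setminus P$, and then $P$ has at least $K$ errors. The number of mistakes therefore dominates a binomial variable with parameters $s$ and $2^{-K}$. It exceeds $4M$ with probability tending to $1$, contradicting $\mathrm R_K$. $\square$

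Since $k\le N$, this excludes every bound of the form $g(\ell)\,k^{(\tau+1)/2-\epsilon}\,\mathrm{polylog}\,N$. For $\tau=1$, a linear lower bound holds unconditionally: apply the same construction to $\lfloor n/2\rfloor$ randomly signed clauses on disjoint variables, which are always satisfiable. Under the hypothesis, the exponent in Theorem 2.6 for the Hamming rule is therefore optimal when $\tau$ is odd, and within $1/2$ of optimal when $\tau$ is even.

### 3.3 Further Comparisons

*Unlimited time.* The obstacle in Theorem 3.2 is computational. A family of Hamming balls of radius $\tau$ has a common point whenever every subfamily of at most $2^{\tau+1}$ balls does [AJS24]. This supports a halving argument in the manner of [RST23].

Keep all indices with at most $k$ edges that have been acceptable so far. Call a label set *heavy* if more than a $1-2^{-(\tau+1)}$ fraction of them would be acceptable for it. Any $2^{\tau+1}$ heavy sets have a common acceptable output, so all heavy sets do. Predict that output. Each mistake then removes at least a $2^{-(\tau+1)}$ fraction of the indices, so there are at most $2^{\tau+1}k\ln(N+1)$ mistakes.

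*Growing tolerance.* The recall rule contains the problem of learning a DNF formula with $\tau+1$ terms. Use a category for each term, and a category $0$ retrieved by a feature that is always active. For a term $c$ and a literal $w$, let feature $(c,w)$ be active when $w$ is false. The target connects it to $c$ if $w$ occurs in $c$, and so retrieves $0$ and the false terms.

Label satisfying assignments with $\{0\}$, and all other assignments with $\mathcal C$. The sequence is tolerable, and an acceptable output equals $\mathcal C$ exactly when the formula is false. A learner with time and mistakes polynomial in both $N$ and $\tau$ would therefore learn DNF in polynomial time. This is impossible under the local pseudorandom generator assumption of [DV21, Theorem 3.1].

## 4 Related Work

Madani et al. [MGKS07] introduced the model and the tolerance parameter. Their idealized $O(k\ell)$ bound corresponds to the case $\tau=0$ of Theorem 2.7. Later work developed weighted indices [MCG09] and trees for selecting candidate labels [DKLM17]. We know of no earlier polynomial-time learner that meets a positive per-instance tolerance for an unbounded number of categories.

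Minimizing the total number of false positives under perfect recall is, for each category, the Red-Blue Set Cover problem [CDKM00]. With $n$ features, Chlamtáč, Makarychev and Vakilian [CMV23] approximate it within $\tilde O(n^{1/3})$. Awasthi, Blum and Sheffet [ABS10] learn disjunctions improperly to within a factor $n^{1/3+\epsilon}$ of the best error. These results need no per-instance promise. Under such a promise, ours remove the approximation factor.

List learning [CP23, MSTY23, Pab26] and learning with set-valued feedback [RST23] have been characterized for general hypothesis classes. Those characterizations place no limit on running time, and Sec. 3 shows that such a limit can change the mistake bound by a polynomial factor.

The closest algorithmic precedent is the learning of DNF with a fixed number of terms. The formula is NP-hard to find, but can be predicted by eliminating tuples of literals [Val84, PV88]; see also [BS90]. Eliminator borrows this idea. DNF corresponds to the special case in Sec. 3.3, with $\tau+2$ categories and two possible label sets. In general, the number of categories is unbounded, the features need not determine the labels, and one output must be assembled from overlapping tuples. Lemmas 2.2 and 2.5 address these difficulties.

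Several of our tools are known. Local search with bounded swaps follows the sparse–dense partition algorithm of Feder et al. [FHKM03]. Lemma 2.4 and Tree use bounded search trees. The matrix update and its potential come from [TRW05], and the use of bounded diagonal entries from [HKS12]. Theorem 3.1 follows Angluin's method of approximate fingerprints [Ang90]. Deriving a learning lower bound from random SAT refutation follows [DLS13].

## 5 Summary

If an index meets fixed error bounds on every instance, an efficient online learner can meet the same bounds on all but polynomially many instances. This holds although such an index is NP-hard to find, and although deterministic learners confined to one index can fail exponentially often. For the Hamming rule with odd tolerance $\tau$, the best exponent of the index size for efficient learners is $(\tau+1)/2$, assuming the random SAT hypothesis.

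The results are theoretical. They do not cover a bound on the average false positive count, and their constants are impractical at the tolerances used in [MGKS07]. A gap of $1/2$ in the exponent remains for the Hamming rule with even $\tau$, and we have no matching lower bound for the recall rule with $\tau\ge2$. It is also open whether the mistake bound of Spectral can be combined with the retrieval time of Tree.
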